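# A Short Proof of the Petersen–Topsøe Theorem on Universal Codes Over Co-trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Petersen and Topsøe determined the code of minimax redundancy for the order-reversing distributions on a finite co-tree. They described it through maximal "brackets" and computed it, up to normalization, in at most $6n^3$ unit-cost operations, where $n$ is the number of nodes. We give a short, self-contained proof of these results and of their linear bound for uniform branching. One equation in one unknown assigns a threshold to each node. Up to an additive constant, the universal code is the running minimum of the thresholds from the top. Both its optimality and its description by brackets follow by comparing sums term by term. The proof lowers the bound for their algorithm to $10n^2$ in the same cost model. A nine-node example shows that their ceiling hierarchy can contain an inactive node, a point they left open.

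**Index terms**—Algorithm, co-tree, minimax redundancy, threshold, universal code.

**Contents:** I. The problem · II. Motivation · III. Thresholds · IV. Brackets and the construction from the top · V. The central subroutine · VI. Co-trees with uniform branching · VII. Conclusions and final comments · Appendix · References

## I. THE PROBLEM

Let $\Lambda$ be a *finite co-tree*: a non-empty finite ordered set in which each non-maximal node $a$ has exactly one immediate successor $a^+$. The nodes above a given node thus form a path. Write $a^-$ for the set of immediate predecessors of $a$, and put

$$a^\downarrow=\{b: b\le a\},\qquad N(a)=|a^\downarrow|,\qquad \overline N(a)=N(a)\ln N(a).$$

The *order model* $\mathcal P$ consists of the probability distributions $P$ on $\Lambda$ with $P(a)\ge P(b)$ whenever $a\le b$. It contains the uniform distribution $U_a$ on $a^\downarrow$. Every $P\in\mathcal P$ is a mixture

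$$P=\sum_a w_aU_a,\qquad w_a=N(a)\bigl(P(a)-P(a^+)\bigr)\ge0, \tag{1}$$

where $P(a^+)$ is read as $0$ for maximal $a$. Indeed, the sum telescopes at each node, and summing over the nodes gives $\sum_a w_a=1$.

A distribution $Q$ defines a code with lengths $-\ln Q$. Its redundancy under $P$ is $D(P\|Q)=\sum_b P(b)\ln\frac{P(b)}{Q(b)}$, and the *minimax redundancy* is

$$R_{\min}=\inf_Q\,\sup_{P\in\mathcal P}D(P\|Q).$$

We shall prove that the infimum is attained by a unique distribution $P^*$, the *universal predictor*, and that $P^*\in\mathcal P$. The *universal code* is $\kappa^*=-\ln P^*$, and its *relativized* form is $\tilde\kappa^*=\kappa^*-R_{\min}$. A node is *active* if it has positive weight in the decomposition (1) of $P^*$. The set of active nodes is the *spectrum* $\sigma(\Lambda)$.

The problem is to determine these objects exactly. Petersen and Topsøe solved it in three theorems [1, Ths. 7.1, 8.1 and 9.1], which give a formula, a general algorithm, and a faster algorithm for uniform branching. These are proved below as Theorems 4.1, 5.1 and 6.1. The terminology is theirs, and numbered references are to the manuscript version of [1]. No result of [1] is assumed.

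## II. MOTIVATION

For a linear order, Ryabko [2] found the universal predictor in closed form. The extension to co-trees in [1] starts from a maximization problem at each node and must then show how the maximizers at different nodes fit together. This takes three transitivity identities, followed by results on monotonicity, boundedness, uniqueness, nesting and characterization [1, Lemma 7.1, Props. 7.2, 7.3, 8.1, 8.2]. Uniform branching requires a further double induction over diagrams [1, Lemma 9.1].

A second route leads through statistics. It is conjectured in [1], and reported as settled in a note added in proof, that $\tilde\kappa^*$ is the least-squares isotone regression of

$$k(a)=\overline N(a)-\sum_{t\in a^-}\overline N(t).$$

Topsøe treats this connection in [3], [4]. I have seen only the abstracts and the opening of [3], so my comparison is with the route and not with those texts. To reach the theorems of [1] this way, one must identify the two optimization problems and prove a regression algorithm on trees correct, such as those of Thompson [5] or Pardalos and Xue [6]. One must then match its pools, ties included, with the maximizing sets of [1].

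The present proof needs no second optimization problem and none of the auxiliary results listed above. We define one number per node by an equation which makes the optimality conditions hold. Subtracting these equations from one another then solves all the maximization problems. The only outside facts used in the three proofs are the convexity of divergence and its positivity for distinct distributions.

Several ingredients have precedents.

- The same numbers, and the final pass from the top, occur in dynamic programming for regression on trees [7], [8].
- The resulting formula is a form of the classical min–max formula of isotone regression [9].
- The defining equation is a water-filling rule of the kind familiar from lexicographically optimal allocation [10].
- The end of the proof of Proposition 3.1 is the standard sufficiency argument for the Kuhn–Tucker conditions for capacity [11], on which [1] also relies.
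- Counting each removal once is the usual analysis of pooling algorithms.

The contribution here is to take the explicit equation (3) as the definition and to derive the theorems of [1] directly from it.

## III. THRESHOLDS

We define a real number $m(a)$, the *threshold* of $a$, for each node, working from the bottom. With the notation

$$\phi_a(b)=\min_{b\le c\le a}m(c)\qquad(b\le a), \tag{2}$$

the requirement is

$$\boxed{\ \sum_{b\le a}\phi_a(b)=\overline N(a).\ } \tag{3}$$

Suppose $m$ is known strictly below $a$. As a function of the unknown $x=m(a)$, the left side of (3) is $x$ plus terms of the form $\min(x,\text{constant})$. This is a continuous, strictly increasing map of $\mathbb R$ onto $\mathbb R$, so (3) has exactly one solution.

Since $\phi_a\le m(a)$, equation (3) gives $m(a)\ge\ln N(a)\ge0$. At a minimal node it gives $m(a)=0$.

Now take the running minimum from the top:

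$$\phi(b)=\min_{c\ge b}m(c). \tag{4}$$

Call $a$ a *record* if $m(a)\le m(c)$ for all $c>a$, and a *strict record* if all these inequalities are strict. In particular, maximal nodes are strict records.

**Proposition 3.1:** *Put $Z=\sum_b e^{-\phi(b)}$. The universal predictor exists, is unique, and equals $e^{-\phi}/Z\in\mathcal P$. Moreover, $R_{\min}=\ln Z$, $\tilde\kappa^*=\phi$, and the active nodes are exactly the strict records.* [Proof in appendix]

## IV. BRACKETS AND THE CONSTRUCTION FROM THE TOP

A *blocking set* for $a$ is a downward closed set $B\subseteq a^\downarrow\setminus\{a\}$ containing all minimal nodes strictly below $a$. Its *exterior* is $S=a^\downarrow\setminus B$, and its *ceiling* $T$ is its set of maximal nodes. Thus $B$ is the disjoint union of the sets $t^\downarrow$, $t\in T$, and $S$ contains the path from each of its nodes up to $a$. The *bracket* of $B$ is

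$$[a,B]=\frac{\overline N(a)-\sum_{t\in T}\overline N(t)}{|S|},\qquad |S|=N(a)-\sum_{t\in T}N(t). \tag{5}$$

Let $[a]_{\max}$ be the largest bracket of a blocking set for $a$.

**Lemma 4.1:** *For every blocking set, $[a,B]\le m(a)$. Equality holds if and only if $m\ge m(a)$ on $S$ and $m\le m(a)$ on $T$.* [Proof in appendix]

**Corollary 4.1:** *We have $[a]_{\max}=m(a)$. Among the blocking sets attaining this value there is a largest one, namely*

$$B^*(a)=\bigcup\{t^\downarrow:\ t<a,\ m(t)\le m(a)\}. \tag{6}$$

[Proof in appendix]

Write $S^*(a)$ and $T^*(a)$ for the exterior and ceiling of $B^*(a)$. By (6), a downward path from $a$ stays in $S^*(a)$ until it first meets another node of threshold at most $m(a)$, and that node belongs to $T^*(a)$.

The *ceiling hierarchy* starts with the set $T_0^*$ of maximal nodes of $\Lambda$ and continues by $T_{i+1}^*=\bigcup_{t\in T_i^*}T^*(t)$. Put $\overline\sigma(\Lambda)=\bigcup_i T_i^*$.

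**Theorem 4.1 ([1, Th. 7.1]):** *Let $\Lambda$ be a finite co-tree. Every node $a$ lies in $S^*(s)$ for exactly one $s\in\overline\sigma(\Lambda)$, denoted $\mathrm{pr}(a)$. Every $t\in\overline\sigma(\Lambda)\setminus T_0^*$ lies in $T^*(s)$ for exactly one $s\in\overline\sigma(\Lambda)$, its mother $\mathrm{mo}(t)$. With this notation,*

$$\tilde\kappa^*(a)=[\mathrm{pr}(a)]_{\max}\qquad(a\in\Lambda), \tag{7}$$

$$\sigma(\Lambda)=T_0^*\cup\bigl\{t\in\overline\sigma(\Lambda)\setminus T_0^*:\ [\mathrm{mo}(t)]_{\max}>[t]_{\max}\bigr\}. \tag{8}$$

*Furthermore, $T_i^*$ is the set of records with exactly $i$ records strictly above them.* [Proof in appendix]

So $\overline\sigma(\Lambda)$ consists of the records and $\sigma(\Lambda)$ of the strict records. Petersen and Topsøe left open whether the two sets can differ.

Consider a chain $c_5>c_4>\dots>c_1$. Give $c_1$ two immediate predecessors, a minimal node and a node $d$, and give $d$ two minimal nodes as its immediate predecessors. Table I shows the thresholds, rounded.

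| node | minimal | $d$ | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $c_5$ |
|---|---|---|---|---|---|---|---|
| $N$ | 1 | 3 | 5 | 6 | 7 | 8 | 9 |
| $m$ | 0 | $\ln27$ | 4.751 | 3.727 | 3.442 | 3.335 | $\ln 27$ |
| $\phi$ | 0 | $\ln27$ | $\ln27$ | $\ln27$ | $\ln27$ | $\ln27$ | $\ln27$ |

*Table I. A co-tree with nine nodes; $\ln 27\approx3.296$.*

**Proposition 4.1:** *In this co-tree, $d\in\overline\sigma(\Lambda)\setminus\sigma(\Lambda)$.* [Proof in appendix]

## V. THE CENTRAL SUBROUTINE

The algorithm of [1] has two parts. Part I visits each node after all nodes below it. A minimal node receives $B^*=T^*=\emptyset$ and maximal bracket $0$. For any other node $a$, the following subroutine is called.

1. Set $B:=a^\downarrow\setminus\{a\}$ and $T:=a^-$.
2. Set $\alpha:=[a,B]$. Choose $b\in T$ with $[b]_{\max}$ largest, and set $\beta:=[b]_{\max}$.
3. If $\alpha\ge\beta$, return $B,T,\alpha$. Otherwise *remove* $b$: set $B:=(B\setminus b^\downarrow)\cup B^*(b)$ and $T:=(T\setminus\{b\})\cup T^*(b)$, and go to step 2.

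We show that the output is $B^*(a),T^*(a),m(a)$, assuming this for the nodes below $a$. The invariant is that $B$ is a blocking set with ceiling $T$ whose exterior $S$ satisfies

$$m(s)>m(a)\qquad\text{for all }s\in S\setminus\{a\}. \tag{9}$$

It holds after step 1, when $S=\{a\}$. At step 3 there are two cases.

- **$\beta\le m(a)$.** By (9) and Lemma 4.1, $\alpha=m(a)\ge\beta$, so the subroutine stops. As $B$ has maximal bracket, $B\subseteq B^*(a)$. The reverse inclusion follows from (6) and (9). The output is correct.
- **$\beta>m(a)$.** By Lemma 4.1, $\alpha\le m(a)<\beta$, so $b$ is removed. Since $m(b)>0$, the node $b$ is not minimal, and the new $B$ is again blocking. The exterior gains $S^*(b)$, where $m\ge m(b)>m(a)$. Thus (9) persists.

The exterior grows at each removal, so the subroutine terminates.

Part II runs from the top. It sets $\phi(a)=m(a)$ at maximal nodes and $\phi(a)=\min(m(a),\phi(a^+))$ elsewhere. Comparing $m(a)$ with $\phi(a^+)$ also decides whether $a$ is a record or a strict record. Counting the records on the way down gives the ceiling hierarchy, by Theorem 4.1.

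For the complexity, observe that *each node is removed at most once in the whole of Part I*. Within the call for $a$, the values $\beta$ do not increase, because $m\le m(b)$ on $T^*(b)$. When $b$ is removed, each node $c$ with $b<c<a$ lies in $S^*(b')$ for some $b'$ removed earlier in that call. Hence $m(c)\ge m(b')\ge m(b)$, whereas $m(a)<m(b)$. So $a$ is the lowest node above $b$ with threshold smaller than $m(b)$. This determines the call, and within it $b$ cannot be removed twice.

With $n=|\Lambda|$, there are at most $n-1$ calls and $n-1$ removals, hence at most $2(n-1)$ passes through steps 2 and 3.

We use the cost model of [1]. An arithmetic operation, comparison or membership test costs one unit. The visiting order and the data $a^-$, $a^\downarrow$, $N$, $\overline N$ are given, and memory management is not charged. One pass then takes at most $2n$ operations for (5), $n$ comparisons for choosing $b$ and testing, and $2n$ membership tests for updating $B$ and $T$. Part II takes at most $3n$ operations. The total is at most

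$$2(n-1)\cdot5n+3n\le10n^2.$$

This is at most $6n^3$ for $n\ge2$, and for $n=1$ there is nothing to compute. We have proved the following.

**Theorem 5.1 (cf. [1, Th. 8.1]):** *For a co-tree with $n$ nodes, the algorithm determines all maximal brackets, the ceiling hierarchy, the spectrum and $\tilde\kappa^*$ exactly. In the stated cost model it uses at most $\min(10n^2,6n^3)$ operations.*

The objects $R_{\min}$, $\kappa^*$ and $P^*$ then follow by the normalization in Proposition 3.1.

## VI. CO-TREES WITH UNIFORM BRANCHING

Let $h\ge1$. The co-tree $\Lambda[k_1,\dots,k_h]$ has one node in level $0$, and each node in level $\nu-1$ has $k_\nu\ge1$ immediate predecessors, for $1\le\nu\le h$. By symmetry, $N$, $\overline N$ and $m$ depend only on the level. We denote their values by $N_\nu$, $\overline N_\nu$ and $m_\nu$. With $K_\nu$ the number of nodes in level $\nu$,

$$N_h=1,\quad N_{\nu-1}=1+k_\nu N_\nu,\qquad K_0=1,\quad K_\nu=k_\nu K_{\nu-1}.$$

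For a node in level $\nu$, the blocking set whose ceiling lies entirely in level $\mu>\nu$ has bracket

$$[\nu,\mu]=\frac{K_\nu\overline N_\nu-K_\mu\overline N_\mu}{K_\nu N_\nu-K_\mu N_\mu}.$$

By (6), the ceiling $T^*$ of such a node lies in the first level $\tau_\nu>\nu$ whose threshold is at most $m_\nu$.

Set $m_h=0$. For $\nu=h-1,\dots,0$, the subroutine becomes:

> Set $\mu:=\nu+1$. While $[\nu,\mu]<m_\mu$, set $\mu:=\tau_\mu$. Then return $\tau_\nu:=\mu$ and $m_\nu:=[\nu,\mu]$.

Here all nodes of the ceiling are removed together. They all have threshold $\beta=m_\mu$, so the two cases of Section V apply unchanged.

The levels of the ceiling hierarchy are $0,\tau_0,\tau_{\tau_0},\dots,h$; let their number be $\gamma+1$. The output lists these levels with their thresholds, which determines $\tilde\kappa^*$ by (7).

To count the tests, regard $\nu+1,\tau_{\nu+1},\dots,h$ as a stack just before the call for $\nu$. Each test which continues the loop pops one entry. Each call ends with one more test and then pushes $\nu$. The stack starts with one entry, receives $h$ pushes and ends with $\gamma+1$ entries. There are therefore $h-\gamma$ pops and $2h-\gamma$ tests.

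For these co-trees, [1] counts each table entry, bracket, test and output pair as one operation. Tabulating $N_\nu$, $K_\nu$, $K_\nu N_\nu$ and $K_\nu\overline N_\nu$ costs $4h$, since $N_h$, $K_0$, $K_hN_h$ and $K_h\overline N_h$ need no calculation. As $\gamma\ge1$, the total is

$$4h+2(2h-\gamma)+(\gamma+1)\le8h.$$

This proves the last of the three theorems, for which the bounds in [1] are $2h$ tests and $9h$ operations.

**Theorem 6.1 (cf. [1, Th. 9.1]):** *For $\Lambda[k_1,\dots,k_h]$ with $h\ge1$, the algorithm finds the levels of the ceiling hierarchy and their maximal brackets using exactly $2h-\gamma\le 2h$ tests. With the counting convention just stated, it uses at most $8h$ operations, including initialization and output.*

## VII. CONCLUSIONS AND FINAL COMMENTS

The argument rests on equation (3) and on the fact that a minimum over a longer path cannot be larger. Applied above a node, this fact gives the optimality of the code. Applied below a node, it gives the maximal brackets and the correctness of the algorithm. The operation counts are unit-cost counts, as in [1], and no bound on bit complexity is claimed.

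The nine-node example also calls for a small correction to [1, Prop. 5.3], which asserts that $\sum_{b\le a}\tilde\kappa^*(b)<\overline N(a)$ for every inactive $a$. At $d$, both sides equal $\ln27$. The inequality is strict exactly when $a\notin\overline\sigma(\Lambda)$: on $a^\downarrow$ we have $\phi\le\phi_a$, with equality throughout if $a$ is a record, and with $\phi(a)<\phi_a(a)$ otherwise. The main theorems of [1] do not depend on that proposition.

## APPENDIX

*Proof of Proposition 3.1:* Put $Q=e^{-\phi}/Z$. For non-maximal $a$ we have $\phi(a)=\min(m(a),\phi(a^+))$. Hence $Q\in\mathcal P$, and its weight $w_a$ in (1) is positive exactly when $a$ is a strict record.

On $a^\downarrow$ we have $\phi\le\phi_a$, with equality if $a$ is a record. By (3),

$$D(U_a\|Q)=\ln Z-\ln N(a)+\frac1{N(a)}\sum_{b\le a}\phi(b)=\ln Z-\frac1{N(a)}\sum_{b\le a}\bigl(\phi_a(b)-\phi(b)\bigr).$$

This is at most $\ln Z$, with equality when $w_a>0$. By (1) and convexity, $\sup_{P\in\mathcal P}D(P\|Q)=\ln Z$.

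For any distribution $Q'\ne Q$, the identity $Q=\sum_a w_aU_a$ gives

$$\sum_{a:\,w_a>0}w_aD(U_a\|Q')=\sum_{a:\,w_a>0}w_aD(U_a\|Q)+D(Q\|Q')=\ln Z+D(Q\|Q')>\ln Z,$$

where the value $+\infty$ is allowed. So $D(U_a\|Q')>\ln Z$ for some $a$. Thus $Q$ is the unique universal predictor, $R_{\min}=\ln Z$, and $\tilde\kappa^*=-\ln Q-\ln Z=\phi$. ∎

*Proof of Lemma 4.1:* Substituting (3), for $a$ and for each $t\in T$, into (5) gives

$$|S|\bigl(m(a)-[a,B]\bigr)=\sum_{s\in S}\bigl(m(a)-\phi_a(s)\bigr)+\sum_{t\in T}\sum_{b\le t}\bigl(\phi_t(b)-\phi_a(b)\bigr).$$

By (2), every term on the right is non-negative.

The first sum vanishes exactly when $m\ge m(a)$ on $S$. Suppose it does. For $b\le t\in T$, the nodes $c$ with $t<c\le a$ lie in $S$, so $\phi_a(b)=\min(\phi_t(b),m(a))$. The largest value of $\phi_t$ is $\phi_t(t)=m(t)$. Hence the second sum vanishes exactly when $m\le m(a)$ on $T$. ∎

*Proof of Corollary 4.1:* The set (6) is blocking, because minimal nodes have threshold $0\le m(a)$. It satisfies both conditions for equality in Lemma 4.1. Any blocking set satisfying them has $m\le m(a)$ on its ceiling, and is therefore contained in (6). ∎

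*Proof of Theorem 4.1:* Walk down any path from a maximal node to a minimal node. The first node is a record. At a record $s$, the least threshold met so far is $m(s)$. The next record is therefore the first later node with threshold at most $m(s)$, and $\phi$ equals $m(s)$ until that node is reached.

By (6), this next record is the node of $T^*(s)$ on the path. The nodes from $s$ down to it, the latter excluded, are the nodes of $S^*(s)$ on the path. If $s$ is minimal, the walk ends and $S^*(s)=\{s\}$.

Every node lies on such a path. By induction, $T_i^*$ consists of the records with exactly $i$ records strictly above them. It also follows that $\mathrm{pr}(a)$ is the lowest record at or above $a$, and that $\mathrm{mo}(t)=\mathrm{pr}(t^+)$. Proposition 3.1 and Corollary 4.1 now give

$$\tilde\kappa^*(a)=\phi(a)=m(\mathrm{pr}(a))=[\mathrm{pr}(a)]_{\max}.$$

Finally, a non-maximal record $t$ is strict exactly when $m(t)<\phi(t^+)=m(\mathrm{mo}(t))$. This is (8). ∎

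*Proof of Proposition 4.1:* Put $\lambda=\ln27$. Equation (3) gives $m(d)=\lambda$.

Suppose $m(c_i)\ge\lambda$ for all $i<j$. At the trial value $m(c_j)=\lambda$, the left side of (3) for $c_j$ equals $(j+1)\lambda$. Since $N(c_j)=j+4$, the difference $m(c_j)-\lambda$ has the sign of $(j+4)^{j+4}-27^{j+1}$. Now

$$5^5>27^2,\qquad 6^6>27^3,\qquad 7^7>27^4,\qquad 8^8>27^5,\qquad 9^9=27^6.$$

Thus $m(c_j)>\lambda$ for $j\le4$, while $m(c_5)=\lambda$. So $d$ is a record but not a strict one. ∎
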